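# Conditional optimality of signature enumeration for linear complementarity problems and P-matrix recognition

Claude

*Autonomous unpublished manuscript*

In this paper we ask whether a feasible point of a piecewise linear problem with $s$ kinks can be found much faster than by inspecting all $2^s$ signatures. First, we prove for every $\alpha<1/6$ that a Boolean formula with $N$ variables and at most $N^{1+\alpha}$ leaves can be converted in polynomial time into a linear complementarity problem of order $s=N+o(N)$ whose solutions correspond one-to-one to the satisfying assignments. Subsequently, we convert the formula into a matrix of order $N+o(N)$ that is a P-matrix exactly if the formula is unsatisfiable. Hence, an algorithm with running time $(2-\varepsilon)^s$, up to polynomial factors, for linear complementarity problems, absolute value equations, the P-matrix test or the regularity of interval matrices would beat exhaustive search on all these formulas by an exponential factor. The reductions are unconditional. Under the unproven hypothesis that no such speedup for formulas exists, the base 2 of the known methods is optimal.

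**Keywords:** abs-linear form; Phase I; linear complementarity problem; absolute value equation; P-matrix; interval matrix; exponential-time complexity

## 1 Introduction

Methods for constrained piecewise linear optimization often need a feasible starting point. This is true for the Constrained Active Signature Method of Kreimeier, Walther and Griewank [15]. Its authors leave the design of a Phase-I method open. They observe that individual polyhedra of the underlying decomposition may contain no feasible point, and that visiting all of them is very expensive. We study whether this enumeration can be avoided.

**Definition 1.1** (Constrained abs-linear problem, signature)**.** A *constrained abs-linear optimization problem* with $s$ switching variables has the form

$$\min_{x\in\mathbb R^n,\,z\in\mathbb R^s} f(x,z)\quad\text{s.t.}\quad G(x,z,|z|)=0,\quad H(x,z,|z|)\le 0,\quad z=c+Zx+L|z|, \tag{CALOP}$$

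where $f,G,H$ are affine and $L$ is strictly lower triangular. A *definite signature* is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$.

Absolute values and inequalities of vectors are meant componentwise. Input data are rational and encoded in binary. For each $\Sigma$, the feasible points with $|z|=\Sigma z$ form a polyhedron, so $2^s$ linear programs settle Phase I.

With arbitrarily many constraints, satisfiability is easy to encode: impose $|z_i|=1$ and add one inequality per clause. This construction is not available for square systems, whose only size parameter is $s$. Square systems are the standard form of piecewise linear equations [9], and they include the complementarity problems tested in [15, Ex. 5.4].

**Definition 1.2** (LCP, P-matrix)**.** For $M\in\mathbb R^{s\times s}$ and $q\in\mathbb R^s$, the *linear complementarity problem* of order $s$ asks for $u$ with

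$$u\ge0,\qquad w=Mu+q\ge0,\qquad u^\top w=0. \tag{LCP}$$

The matrix $M$ is a *P-matrix* if all its principal minors are positive, and a *$P_0$-matrix* if they are nonnegative.

Problem (LCP) is the Phase-I problem for the constraints

$$z=u-(Mu+q),\qquad u+(Mu+q)-|z|=0. \tag{1}$$

If $I-M$ is nonsingular, eliminating $u$ gives the *absolute value equation*

$$Bz-|z|=d,\qquad B=(I+M)(I-M)^{-1},\quad d=-2(I-M)^{-1}q. \tag{2}$$

By [5, Thms. 3.3.4 and 3.3.7], $M$ is a P-matrix if and only if (LCP) has exactly one solution for every $q$, and also if and only if

$$\text{there is no } u\ne0 \text{ with } u_i\,(Mu)_i\le0 \text{ for all } i. \tag{3}$$

Solvability of (LCP) is NP-complete by a reduction from the knapsack equation [4]. Recognizing P-matrices is co-NP-complete [6], and so is the regularity of interval matrices [18]; both results rest on Max-Cut. Hardness of the classes between P and $P_0$ is treated in [16].

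The reductions from knapsack and Max-Cut cannot explain the base 2, because these problems can be solved in time $2^{N/2}$ and $1.74^N$, up to polynomial factors [11, 23]. Even 0-1 programs with $O(N)$ inequalities admit a base smaller than 2 [12]. In contrast, the P-matrix test of Tsatsomeros and Li takes $O(2^s)$ operations [21]. To our knowledge, no smaller base is known for this test or for the general (LCP). The lower bounds for ReLU networks in [8] concern other parameters and leave a constant factor in the exponent open.

**Definition 1.3** (Formula)**.** A *formula* is a binary tree whose leaves are labeled by Boolean variables and whose inner vertices are labeled by arbitrary functions $\{0,1\}^2\to\{0,1\}$. Its *size* is the number of leaves, which we assume to be at least two.

Our main results, Theorems 3.2 and 4.3, take a formula with $N$ variables and size at most $S$, where $N\le S\le N^{7/6}$. They turn it into an instance of (LCP), and into an instance of the P-matrix test, of order

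$$s=N+O\big(N^{3/10}S^{3/5}\log N\big). \tag{4}$$

For $S=N^{1+\alpha}$ with $\alpha<1/6$, this is $N+o(N)$. Thus each variable costs one kink, while all gates together cost only $o(N)$ kinks. Signature enumeration is therefore optimal up to a factor $2^{o(s)}$ under the following assumption.

> **Hypothesis (H).** There is an $\alpha<1/6$ such that, for every $\varepsilon>0$, satisfiability of formulas with $N$ variables and size at most $N^{1+\alpha}$ cannot be decided in time $O(2^{(1-\varepsilon)N})$.

By the sparsification lemma [13], the Strong Exponential Time Hypothesis (SETH) implies (H). We do not assume SETH. Subexponential algorithms for 3-SAT, which would refute it, have recently been reported; see the discussion in [17]. According to that discussion, they do not save a fixed power of the size in the exponent. Applied to the standard translation of a formula of size $N^{1+\alpha}$ with $\alpha>0$, they therefore do not beat $2^N$. This is why we treat formulas of superlinear size, with arbitrary gates and depth. We know of no algorithm that contradicts (H). Hypotheses about formulas and branching programs were previously proposed as replacements for SETH in [1].

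Several ingredients of the proofs are known. Writing formulas as sums over paths goes back to Valiant [22]. Reading a symbol from disjoint sets of positions is the idea behind batch codes and codes for private information retrieval [14, 7]. Chinese remaindering has been used to compress tests in fine-grained reductions [3]. The Cayley transform connects P-matrices with inequalities $|\zeta|\le|A\zeta|$, see [20, 16]. Our contribution is to let one kink carry out many multiplications simultaneously, and to enforce the resulting computation within a square matrix.

The remainder is structured as follows. Section 2 compresses a formula into one congruence. Section 3 realizes this congruence as a complementarity problem, and Section 4 realizes it as a failure of the P-property. Section 5 derives the consequences for running times and a limit of such encodings. A summary and open questions are given in Section 6.

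## 2 Encoding a formula in a single congruence

Throughout Sections 2–4, $\Phi$ is a formula with $N\ge2$ variables and size at most $S$, where $N\le S\le N^{7/6}$. We set

$$\Delta=N^{3/10}S^{3/5},\qquad b=\lceil N/\Delta\rceil,\qquad \ell=6\lceil S/\Delta\rceil,\qquad D=\ell+1,$$

and choose a prime $p$ with $\ell b\le p\le2\ell b$. Since $\Delta\le N\le S$, we have $\ell^4p^2b=O(\ell^6b^3)=O(S^6N^3/\Delta^9)$. Consequently,

$$S/\ell,\quad N/b,\quad N\ell/p\quad\text{and}\quad \ell^4p^2b\quad\text{are all } O(\Delta). \tag{5}$$

**Definition 2.1** (Local matrix)**.** Consider *nodes* $1,\dots,r$ and bits $y\in\{0,1\}^J$, where each bit $j\in J$ is *owned* by one node $\beta(j)$. An $r\times r$ matrix $T(y)$ is *local* if every entry of column $v$ is an affine function, with integer coefficients, of the bits owned by $v$. Its *value* is

$$\tau_T(y)=\big(T(y)^D\big)_{r1}.$$

We regard $T_{v'v}(y)$ as the weight of an arc $v\to v'$. Then $\tau_T(y)$ is the total weight of all walks with $D$ arcs from node $1$ to node $r$. The next example shows how one walk can serve several tests.

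**Example 2.2.** *The product $(4+3y_1)(4+5y_2)(3+4y_3)$ uses each bit once. It is congruent to $y_1y_2$ modulo $2$ and to $(1-y_2)y_3$ modulo $3$. Hence, it is divisible by $6$ exactly if both clauses $\neg y_1\vee\neg y_2$ and $y_2\vee\neg y_3$ hold.*

Testing divisibility will cost additional kinks, and their number grows with $D$. To keep the walks short, we first split the formula.

**Lemma 2.3.** *One can compute in polynomial time at most $2S$ formulas, called pieces, in the original variables and $O(S/\ell)$ new variables, with the following properties.*

1. *Each piece has at most $\ell$ leaves, and each variable labels at most $\ell$ leaves in all pieces together.*
2. *An assignment satisfies $\Phi$ if and only if it has an extension on which all pieces vanish. This extension is unique.*

*Proof.* Let $k=\ell/3\ge2$. While the formula has more than $2k$ leaves, descend from the root to a larger child until a subtree with at most $2k$ leaves is reached. This subtree has more than $k$ leaves. Replace it by a new variable, and record the exclusive or of this variable and the subtree as a piece. After at most $S/k$ such steps, record the negation of the remaining formula. The pieces have at most $2k+1\le\ell$ leaves each, and at most $S+2S/k\le2S$ leaves together.

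Next, distribute the occurrences of each variable over as few copies as possible, with at most $k$ occurrences per copy. The first copy is the variable itself. Record the exclusive or of any two consecutive copies as a further piece. This adds at most $2S/k$ variables and pieces. Now every variable occurs at most $k+2\le\ell$ times, and there are at most $1+3S/k\le2S$ pieces.

The exclusive-or pieces vanish for exactly one choice of the new variables. For this choice, the remaining piece equals the negation of $\Phi$. □

**Lemma 2.4.** *Let $\Psi$ be a formula whose leaves, ordered from left to right, carry the values $X_o\in\{0,1\}$. One can compute in polynomial time integers $a_*,a_o,a'_o,a_{oo'}$ such that*

$$\Psi=a_*+\sum_{k\ge1}\ \sum_{o_1<\dots<o_k}a_{o_1}X_{o_1}\,a_{o_1o_2}X_{o_2}\cdots a_{o_{k-1}o_k}X_{o_k}\,a'_{o_k}. \tag{6}$$

*Proof.* For a single leaf, take $a_*=0$ and $a_o=a'_o=1$. At an inner vertex, let $F_1$ and $F_2$ be the double sums in (6) for the left and right subtree. The constant terms of both subtrees lie in $\{0,1\}$, because they are the values at $X=0$. Substituting into the multilinear polynomial of the gate gives

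$$\Psi=a_*+\gamma_1F_1+\gamma_2F_2+\gamma_3F_1F_2$$

with integers $|\gamma_i|\le2$. For a left leaf $o$ and a right leaf $o'$, set $a_{oo'}=\gamma_3a'_oa_{o'}$. Afterwards, multiply $a'_o$ by $\gamma_1$ for all left leaves, and $a_{o'}$ by $\gamma_2$ for all right leaves. Sequences of left leaves now contribute $\gamma_1F_1$, sequences of right leaves contribute $\gamma_2F_2$, and mixed sequences contribute $\gamma_3F_1F_2$. All integers have length at most linear in the size of $\Psi$. □

**Reading a variable several times.** Different leaves in (6) must use different nodes, even when they carry the same variable. A separate copy for each leaf would be too expensive, so we use a code with little redundancy.

Call two distinct variables adjacent if they occur in a common piece. Each variable has fewer than $\ell^2$ neighbors, so a greedy coloring needs at most $\ell^2$ colors. Split each color class into as few *arrays* of at most $p^2b$ variables as possible. There are $O(N/(p^2b)+\ell^2)$ arrays. Place the variables of each array at distinct positions $(v,i)\in\mathbb F_p^2\times\{1,\dots,b\}$ and denote them by $y_{v,i}$. Unused positions stand for the constant $0$.

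Each array receives its own nodes of two kinds.

- Every point $v\in\mathbb F_p^2$ is a node. It owns the variables $y_{v,i}$.
- Every line $\Lambda\subset\mathbb F_p^2$ with slope in $\{0,\dots,\ell-1\}$ has a *check node*. For each $i\le b$, this node owns $\lceil\log_2(p+1)\rceil$ new bits, which form the binary expansion of an integer $C_{\Lambda,i}$.

We add a first node $1$ and a last node $r$, which own no bits. Let $J$ be the set of all bits. By (5),

$$r=O(N/b+\ell^2p^2)=O(\Delta),\qquad |J|-N=O\big(S/\ell+(N\ell/p+\ell^3pb)\log N\big)=O(\Delta\log N). \tag{7}$$

We call $y$ *consistent* if all the *defects*

$$\delta_{\Lambda,i}(y)=C_{\Lambda,i}-\sum_{v\in\Lambda}y_{v,i}$$

vanish. One always has $|\delta_{\Lambda,i}|\le2p$. Every assignment of the variables of the pieces has exactly one consistent extension.

Number the occurrences of each variable starting from $0$. Suppose that the leaf $o$ is occurrence number $\kappa$ of $y_{v,i}$, and let $\Lambda$ be the line of slope $\kappa$ through $v$. Let $\mathcal R(o)$ consist of the check node of $\Lambda$ and the $p-1$ points of $\Lambda\setminus\{v\}$. Define

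$$X_o(y)=C_{\Lambda,i}-\sum_{v'\in\Lambda\setminus\{v\}}y_{v',i}=\sum_{v'\in\mathcal R(o)}\lambda_{o,v'}(y), \tag{8}$$

where $\lambda_{o,v'}$ is the part owned by $v'$. For consistent $y$, we have $X_o(y)=y_{v,i}$.

The sets $\mathcal R(o)$ belonging to one piece are pairwise disjoint. Indeed, different variables of the piece lie in different arrays. Different occurrences of one variable use different lines through $v$, and these lines meet only in $v$.

After these preparations, we can combine all conditions.

**Theorem 2.5** (One congruence)**.** *One can compute in polynomial time an integer $m\ge2$ and a local matrix $T$ on the above nodes and bits such that:*

1. *all coefficients of $T$, including the constant terms, lie in $\{1,\dots,m\}$, and $D^2\log m=O(\Delta\log N)$;*
2. *restriction to the original variables is a bijection from $\{y\in\{0,1\}^J : m \text{ divides } \tau_T(y)\}$ onto the satisfying assignments of $\Phi$.*

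*Proof.* We construct two families of local matrices. Arcs that are not mentioned have weight zero.

*Consistency tests.* Fix a slope $\kappa$ and an index $i\le b$. For each line $\Lambda$ of slope $\kappa$ in any array, let $\hat\Lambda$ consist of its points and its check node. These sets are disjoint. Write $\delta_{\Lambda,i}=\sum_{v\in\hat\Lambda}\lambda_v(y)$, where $\lambda_v$ is the part owned by $v$. For $v\in\hat\Lambda$, introduce the arc $1\to v$ with weight $1$. Also introduce arcs with weight $\lambda_v(y)$ from $v$ to $r$ and to every node of $\hat\Lambda$, including $v$ itself.

A walk with $D=\ell+1$ arcs from $1$ to $r$ makes $\ell$ independent choices of a node in one set $\hat\Lambda$. Hence, this matrix has the value $\sum_\Lambda\delta_{\Lambda,i}(y)^\ell$. Since $\ell$ is even, the value lies in $[0,r(2p)^\ell]$, and it vanishes exactly if all these defects vanish. There are $\ell b$ such tests.

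*Tests for the pieces.* Each line is used by at most $pb$ leaves. Therefore, each node belongs to $\mathcal R(o)$ for at most $\ell pb$ leaves $o$. A piece uses at most $\ell p$ nodes, so it shares nodes with fewer than $\ell^2p^2b$ other pieces. Greedy coloring divides the pieces into at most $\ell^2p^2b$ *batches* such that all sets $\mathcal R(o)$ within a batch are disjoint.

Fix a batch and apply Lemma 2.4 to its pieces. Introduce a loop $1\to1$ with weight $1$, and an arc $1\to r$ whose weight is the sum of the constants $a_*$. For every leaf $o$ and every $v\in\mathcal R(o)$, introduce

- the arc $1\to v$ with weight $a_o$;
- the arc $v\to r$ with weight $\lambda_{o,v}(y)\,a'_o$;
- the arcs $v\to v'$ with weight $\lambda_{o,v}(y)\,a_{oo'}$, for all later leaves $o'$ of the same piece and all $v'\in\mathcal R(o')$.

A path from $1$ to $r$ has at most $\ell+1=D$ arcs. It extends in exactly one way, by initial loops, to a walk with $D$ arcs. Summing over the nodes in each $\mathcal R(o)$ and using (8) reproduces the expressions (6). For consistent $y$, the value of this matrix is thus the number of pieces in the batch that do not vanish. This number lies in $[0,2S]$.

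*Combination.* Denote all these matrices by $T_1,T_2,\dots$. Let $m_k$ be the smallest power of the $k$th prime that exceeds the bound stated for $T_k$, namely $r(2p)^\ell$ or $2S$. The primes used are polynomially bounded in $N$. For $m=\prod_km_k$ we obtain

$$\log m=O(\ell b\cdot\ell\log N+\ell^2p^2b\log N)=O(\ell^2p^2b\log N),$$

and (5) gives the bound on $D^2\log m$.

By the Chinese remainder theorem, we can choose each coefficient of $T$ in $\{1,\dots,m\}$ so that it agrees modulo $m_k$ with the corresponding coefficient of $T_k$ for all $k$. Then $\tau_T(y)\equiv\tau_{T_k}(y)\pmod{m_k}$. If $m$ divides $\tau_T(y)$, the consistency tests show that $y$ is consistent, and the other tests then show that all pieces vanish. The converse is immediate. Lemma 2.3 now gives the bijection. □

## 3 Feasibility of square abs-linear systems

Next, we replace the congruence by a linear condition on the solution of a linear system. Set

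$$\rho=m(r+|J|),\qquad K=\rho^{2D+4},\qquad \theta=2\rho^{-D-3},$$

and let $g$ be the integer with $2K^D\le m2^g<4K^D$. We add a node $0$ that owns new bits $j_0,\dots,j_g$. They will hold the quotient in the divisibility test. Write

$$\bar J=J\cup\{j_0,\dots,j_g\},\qquad Q(y)=\sum_{i=0}^g2^iy_{j_i},\qquad \nu=r+1+|\bar J|.$$

Since $g=O(D^2\log\rho)$, Theorem 2.5 and Eqs. (5) and (7) yield

$$\nu=N+O(\Delta\log N). \tag{9}$$

Moreover, $g+1\le D\log_2K+2\le D(2D+4)\rho$ and $r+1+|J|\le\rho$, so that $\nu\le2(D+1)^2\rho$. With $D\ge7$ and $\rho\ge4$, this gives

$$162\,\nu\,\theta\le648(D+1)^2\rho^{-D-2}\le1. \tag{10}$$

The matrix $T(y)$ has positive entries and row sums at most $\rho\le K/2$. Hence, we can define

$$t(y)=\big(I-T(y)/K\big)^{-1}e_1>0,\qquad t_0(y)=1,\qquad \psi(y)=K^Dt_r(y)-mQ(y),$$

where $t(y)=(t_1(y),\dots,t_r(y))$.

**Lemma 3.1.** *Every $y\in\{0,1\}^{\bar J}$ satisfies either $0\le\psi(y)\le\theta$ or $|\psi(y)|\ge1-\theta>1/2$. Call $y$ accepted in the first case. Restriction to the original variables maps the accepted vectors bijectively onto the satisfying assignments of $\Phi$.*

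*Proof.* The Neumann series gives

$$K^Dt_r(y)=W(y)+\sum_{k>D}K^{D-k}\big(T(y)^k\big)_{r1},\qquad W(y)=\sum_{k=0}^DK^{D-k}\big(T(y)^k\big)_{r1}.$$

The infinite sum lies between $0$ and $2\rho^{D+1}/K=\theta$. Since $W(y)-mQ(y)$ is an integer, the alternative follows, and $y$ is accepted exactly if $W(y)=mQ(y)$.

Because $m$ divides $K$, we have $W(y)\equiv\tau_T(y)\pmod m$. Furthermore, $0\le W(y)\le2K^D\le m2^g$. Thus a vector in $\{0,1\}^J$ has an accepted extension exactly if $m$ divides $\tau_T(y)$, and this extension is unique. Now apply Theorem 2.5. □

Locality of $T$ means that the bit $y_j$ only ever multiplies the number $t_{\beta(j)}$. More precisely,

$$T(y)\,t=T^0t+Fu\qquad\text{whenever } u_j=y_jt_{\beta(j)}\text{ for all } j\in\bar J. \tag{11}$$

Here $T^0=T(0)$, and column $j$ of $F$ contains the coefficients of $y_j$. The columns $j_0,\dots,j_g$ of $F$ vanish. The matrix $(T^0\ F)$ is nonnegative and has row sums at most $\rho$. One complementarity condition suffices for each product in (11).

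**Theorem 3.2** (Reduction to complementarity)**.** *Let $\Phi$ be a formula with $N$ variables and size at most $S$, where $N\le S\le N^{7/6}$. One can compute in deterministic polynomial time a rational instance of (LCP) of order (4) with the following properties.*

1. *The map $u\mapsto(\operatorname{sgn}u_1,\dots,\operatorname{sgn}u_N)$ is a bijection from its solutions onto the satisfying assignments of $\Phi$.*
2. *At every solution, no switching variable in (1) vanishes and the Jacobian of the equations with respect to $u$ is nonsingular. In particular, the linear independence kink qualification of [15] holds at all feasible points.*
3. *The matrix $I-M$ is nonsingular, so the instance is equivalent to an absolute value equation (2) of the same order.*

*Proof.* The unknowns are $u_j$ for $j\in\bar J$, with the original variables listed first, and two further unknowns $u_+,u_-$. Put $t_0=1$ and let $t\in\mathbb R^r$ be the affine function of $u$ defined by

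$$t=e_1+(T^0t+Fu)/K.$$

We define $w=Mu+q$ by

$$w_j=t_{\beta(j)}-u_j\quad(j\in\bar J),\qquad w_\pm=\frac12\pm\Big(K^Dt_r-m\sum_{i=0}^g2^iu_{j_i}\Big).$$

All data have polynomial length, and the order $|\bar J|+2$ satisfies (4) by (9).

Let $u$ be a solution. Complementarity gives $u_j=y_jt_{\beta(j)}$ for some $y\in\{0,1\}^{\bar J}$. By (11), we have $t=t(y)>0$, and hence $y_j=\operatorname{sgn}u_j$. The inequalities $w_\pm\ge0$ say that $|\psi(y)|\le1/2$, so $y$ is accepted. Then $w_\pm>0$, which forces $u_\pm=0$. Conversely, every accepted $y$ yields the solution $u_j=y_jt_{\beta(j)}(y)$, $u_\pm=0$. Lemma 3.1 proves the first property.

At a solution, exactly one of $u_i$ and $w_i$ is positive for every index $i$, so $z=u-w$ has no zero component. The equations in (1) read $2\min(u,w)=0$. A vector in the kernel of their Jacobian therefore satisfies $u_\pm=0$ and $u_j=y_jt_{\beta(j)}$, where now $t_0=0$ and $t=T(y)t/K$. This forces $t=0$ and $u=0$.

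Finally, $Mu=u$ implies $2u_j=t_{\beta(j)}$, where $t_0=0$ and $t=(T^0t+Fu)/K$. Then $\|t\|_\infty\le(\rho/K)\|t\|_\infty$, so $t$ and all $u_j$ vanish. The last two rows give $u_\pm=0$. □

## 4 Recognition of P-matrices

The preceding construction does not carry over directly to the P-matrix test. Condition (3) offers only inequalities, and an inequality $u_j(u_j-t_{\beta(j)})\le0$ would admit fractional values of $y_j$. There is also no place for additional constraints. The following example shows how we overcome both difficulties.

**Example 4.1.** *Let $0\ne a\in\mathbb Z^N$, let $\Gamma$ be the orthogonal projector onto $a^\perp$, and let $\Pi$ be a cyclic shift. Suppose that $|\xi|\le|\Pi\Gamma\xi|$. Then $\|\xi\|_2\le\|\Gamma\xi\|_2$, which forces $\Gamma\xi=\xi$. The inequalities now form a cycle, so all components of $\xi$ have the same modulus. Hence, a solution $\xi\neq0$ exists exactly if $a^\top\sigma=0$ for some $\sigma\in\{-1,1\}^N$.*

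We use one such cycle for each node. In addition, we must allow for the error $\theta$ in Lemma 3.1, and show that this tolerance creates no false solutions.

### 4.1 The construction

Consider vectors $\xi=(t_0,t,x)\in\mathbb R\times\mathbb R^r\times\mathbb R^{\bar J}=\mathbb R^\nu$. With the abbreviation $u_j=(t_{\beta(j)}+x_j)/2$, define the linear map $E:\mathbb R^\nu\to\mathbb R^{r+1}$ by

$$E\xi=\Big(t-t_0e_1-(T^0t+Fu)/K,\ \ t_r-K^{-D}m\sum_{i=0}^g2^iu_{j_i}\Big).$$

Since $\|u\|_\infty\le\|\xi\|_\infty$ and $m2^{g+1}<8K^D$, we have

$$\|E\xi\|_\infty\le9\|\xi\|_\infty. \tag{12}$$

If $x_j=(2y_j-1)t_{\beta(j)}$ for all $j$ and some $y\in\{0,1\}^{\bar J}$, then $u_j=y_jt_{\beta(j)}$. In this case, (11) gives

$$E\xi=\Big(\big(I-T(y)/K\big)\big(t-t_0\,t(y)\big),\ \ t_r-K^{-D}m\,t_0\,Q(y)\Big). \tag{13}$$

Let $\Gamma$ be the orthogonal projector onto $\ker E$. The map $E$ sends the unit vector of the coordinate $x_{j_g}$ to $-K^{-D}m2^{g-1}e_{r+1}$, and $K^{-D}m2^{g-1}\ge1$. Therefore, the equation $Eh=e_{r+1}$ is solvable, and its solution of least Euclidean norm satisfies

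$$Eh=e_{r+1},\qquad \Gamma h=0,\qquad \|h\|_2\le1.$$

Let $\pi$ be a permutation of the $\nu$ coordinates with one cycle for each node $v\in\{0,\dots,r\}$. This cycle consists of $t_v$ and all $x_j$ with $\beta(j)=v$. Put $(\Pi\xi)_i=\xi_{\pi(i)}$. For $\zeta=(\xi,\eta)\in\mathbb R^\nu\times\mathbb R$, we define

$$A\zeta=\big(\Pi(\Gamma\xi+\eta h),\ \ \theta K^{-D}t_0\big).$$

The matrix $A$ has order $\nu+1$. It is rational and can be computed in polynomial time.

### 4.2 Analysis of the construction

**Lemma 4.2.** *There is a vector $\zeta\ne0$ with $|\zeta|\le|A\zeta|$ if and only if $\Phi$ is satisfiable.*

*Proof.* First, let $y$ be accepted. Choose $t_0=1$, $t=t(y)$, $x_j=(2y_j-1)t_{\beta(j)}$ and $\eta=K^{-D}\psi(y)$. By (13), $E\xi=\eta e_{r+1}$. Thus $\xi-\eta h\in\ker E$, which means $\xi=\Gamma\xi+\eta h$. The modulus of $\xi$ is constant on each cycle, so $|\xi|=|\Pi(\Gamma\xi+\eta h)|$. Moreover, $|\eta|\le\theta K^{-D}$. Hence, $\zeta=(\xi,\eta)$ is a nonzero solution.

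Second, let $\zeta=(\xi,\eta)\ne0$ be any solution, and put $\xi'=\Gamma\xi+\eta h$. Squaring and adding the first $\nu$ inequalities gives

$$\|\Gamma\xi\|_2^2+\|\xi-\Gamma\xi\|_2^2=\|\xi\|_2^2\le\|\xi'\|_2^2\le\|\Gamma\xi\|_2^2+\eta^2.$$

It follows that $\|\xi-\Gamma\xi\|_2\le|\eta|$ and $\|\xi-\xi'\|_2\le2|\eta|$. For every coordinate $i$, we conclude that

$$|\xi_i|\le|\xi'_{\pi(i)}|\le|\xi_{\pi(i)}|+2|\eta|.$$

Any coordinate of a cycle is reached from any other in at most $\nu$ steps. Therefore,

$$\big||x_j|-|t_{\beta(j)}|\big|\le2\nu|\eta|\qquad\text{for all } j\in\bar J.$$

Set $y_j=1$ if $x_jt_{\beta(j)}\ge0$, and $y_j=0$ otherwise. Let $\hat\xi$ arise from $\xi$ by replacing each $x_j$ with $(2y_j-1)t_{\beta(j)}$. Then $\|\hat\xi-\xi\|_\infty\le2\nu|\eta|$ and thus $\|\hat\xi-\Gamma\xi\|_\infty\le3\nu|\eta|$. Since $E\Gamma=0$, Eq. (12) yields

$$\|E\hat\xi\|_\infty\le27\nu|\eta|.$$

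Now apply (13) to $\hat\xi$. Its first $r$ components and the bound $\|(I-T(y)/K)^{-1}\|_\infty\le2$ give

$$\|t-t_0\,t(y)\|_\infty\le54\nu|\eta|. \tag{14}$$

Combining this with the last component of (13) and the last inequality of $|\zeta|\le|A\zeta|$, we obtain

$$|t_0|\,K^{-D}|\psi(y)|\le81\nu|\eta|\le81\nu\theta K^{-D}|t_0|. \tag{15}$$

If $t_0=0$, then $\eta=0$. In that case $t=0$ by (14), and $\xi=\hat\xi=0$, which contradicts $\zeta\ne0$. Hence, $t_0\ne0$. Eqs. (10) and (15) now give $|\psi(y)|\le1/2$. By Lemma 3.1, $y$ is accepted and $\Phi$ is satisfiable. □

**Theorem 4.3** (Reduction to the P-matrix test)**.** *Let $\Phi$ be a formula with $N$ variables and size at most $S$, where $N\le S\le N^{7/6}$. One can compute in deterministic polynomial time a rational matrix $M$ of order (4) such that:*

1. *if $\Phi$ is unsatisfiable, then all principal minors of $M$ are positive;*
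2. *if $\Phi$ is satisfiable, then $M$ has a negative principal minor.*

*Proof.* Let $s=\nu+1$, which satisfies (4) by (9). If $I-A$ is singular, then $\Phi$ is satisfiable by Lemma 4.2, and we return $M=-I$.

Otherwise, let $M'=(I+A)(I-A)^{-1}$. The substitution $u=(I-A)\zeta$ gives

$$u_i\,(M'u)_i=\zeta_i^2-(A\zeta)_i^2.$$

By (3) and Lemma 4.2, $M'$ is a P-matrix exactly if $\Phi$ is unsatisfiable.

It remains to make the violation strict. After multiplication by a positive integer, we may assume that $M'$ has integer entries of modulus at most $\mu$, where $\mu\ge1$. Set $\kappa=(2^{s+1}s!\,\mu^s)^{-1}$ and $M=M'-\kappa I$. For any matrix $X$, index set $\mathcal I$ and real number $\lambda$, the principal submatrices satisfy

$$\det(X_{\mathcal I}+\lambda I)=\sum_{\mathcal J\subset\mathcal I}\lambda^{|\mathcal I|-|\mathcal J|}\det X_{\mathcal J},$$

where the sum runs over all subsets and the empty determinant is $1$. Hence, corresponding principal minors of $M$ and $M'$ differ by at most $1/2$. If $M'$ is a P-matrix, its principal minors are at least $1$, so $M$ is a P-matrix as well. If $M$ has no negative principal minor, the same expansion shows that $M'=M+\kappa I$ is a P-matrix. This proves both assertions. □

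## 5 Consequences for the running time

An interval matrix is *regular* if all matrices in it are nonsingular.

**Corollary 5.1.** *Let $0<\varepsilon<1$. Suppose that one of the following problems of order $s$ can be decided in time $2^{(1-\varepsilon)s}$ times a polynomial in the input length:*

- *(a) solvability of (LCP), that is, feasibility of the abs-linear constraints (1);*
- *(b) solvability of $Bz-|z|=d$;*
- *(c) membership in a fixed class of matrices that contains the P-matrices and is contained in the $P_0$-matrices;*
- *(d) regularity of the interval matrix $[B-I,B+I]$;*
- *(e) unique solvability of $Bz-|z|=d$ for all $d$.*

*Then, for every $0\le\alpha<1/6$, satisfiability of formulas with $N$ variables and size at most $N^{1+\alpha}$ can be decided in time $2^{(1-\varepsilon)N+o(N)}$. In particular, under Hypothesis (H), none of these problems has such an algorithm.*

*Proof.* For $S=\lfloor N^{1+\alpha}\rfloor$, the order (4) is $N+O(N^{(9+6\alpha)/10}\log N)=N+o(N)$. The input length is polynomial in $N$. Cases (a) and (b) therefore follow from Theorem 3.2, and case (c) follows from Theorem 4.3.

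For the other two cases, multiply the matrix $M$ of Theorem 4.3 by a positive number so that $\|M\|_\infty<1$, and define $B$ by (2). The map $q\mapsto d$ is bijective, so (e) holds exactly if $M$ is a P-matrix.

The interval matrix in (d) consists of the matrices $B+\operatorname{diag}(\omega)$ with $\|\omega\|_\infty\le1$. It contains a singular matrix exactly if $|Bz|\le|z|$ for some $z\ne0$. For $z=(I-M)u$, we have $(Bz)_i^2-z_i^2=4u_i(Mu)_i$. By (3), regularity is again equivalent to the P-property of $M$. □

The same implication holds between randomized algorithms. Case (c) includes the sufficient and the column sufficient matrices [5].

Enumeration provides matching upper bounds. Problems (a) and (b) need at most $2^s$ linear programs, and the P- and $P_0$-tests need at most $2^s$ determinants. Problem (d) is decided by the signs of the $2^s$ determinants $\det(B+\Sigma)$, and (e) is equivalent to (d), see [10]. Under (H), the optimal base for each of these problems is therefore exactly 2.

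One may ask whether Theorem 3.2 extends to formulas of arbitrary polynomial size. It does not, even for real data and regardless of the time spent on the construction.

**Proposition 5.2.** *Let $N\le S\le N^4$. Suppose that every formula with $N$ variables and size at most $S$ has an instance of (LCP) of order $s=O(N)$ with property 1 of Theorem 3.2. Then $S=O(N^3)$.*

*Proof.* The solutions correspond to the vectors $(w,u,1)$ in the kernel of $(I\ \ {-M}\ \ {-q})$ that have admissible sign patterns. The sign patterns occurring in the kernel of a matrix of full row rank are determined by the signs of its maximal minors [2, Chap. 3]. Here, these minors are at most $2^{2s+1}$ polynomials of degree at most $s$ in $s^2+s$ variables.

By [19], $k$ real polynomials of degree at most $s$ in $v\le k$ variables have at most $(O(sk/v))^v$ sign vectors. Hence, only $2^{O(N^3)}$ subsets of $\{0,1\}^N$ can be represented. On the other hand, any set of $\lfloor S/N\rfloor$ assignments has a disjunctive normal form of size at most $S$, and there are $2^{\Omega(S)}$ such sets. □

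## 6 Summary and outlook

We have shown that square abs-linear systems can encode formulas of size $N^{1+\alpha}$, for $\alpha<1/6$, with only $N+o(N)$ kinks. The same number of rows suffices to encode unsatisfiability as the P-property of a matrix. Under Hypothesis (H), this answers the Phase-I question of [15] in the worst case. No method improves on the enumeration of all signatures by an exponential factor, even for complementarity constraints that satisfy the kink qualification at every feasible point. The same holds for testing whether such constraints have a unique solution for all right-hand sides.

The conclusions about running times depend on (H), which is not proven. The constructed instances use numbers with polynomially many digits and are badly conditioned. The results also say nothing about solving (LCP) when $M$ is already known to be a P-matrix.

Two questions remain. The largest exponent of the formula size for which Theorem 3.2 holds with order $N+o(N)$ lies between $7/6$ and $3$, and raising the lower end would weaken the hypothesis that is needed. It is also open whether a bound on the condition of the data permits a Phase-I method with a base smaller than 2.
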